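\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\tV}{\widetilde{V}}

\begin{document}

\begin{frontmatter}

\title{On the connection between compression learning and order statistics:
a short proof of the exact error distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Margellos, Prandini and Lygeros that, if
every multisample has a unique compression set of cardinality $d$, the error of
the learned hypothesis has an exact binomial tail. We first show that the set of
samples mislabeled by a hypothesis has the same distribution as the set of uniform
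random numbers that fall below the largest of $d$ given ones. We then read off the
theorem from the $d$-th smallest of $m$ uniform numbers. The argument uses
symmetry, inclusion--exclusion and the law of large numbers. It quotes no result
on the moment problem and evaluates no integral. The same comparison yields the
bound for discarded samples by a single count, and shows that this bound is
exactly an expected number of inaccurate hypotheses.
\end{abstract}

\end{frontmatter}

\section{Introduction} \label{sec:intro}

Decisions under uncertainty often have to be based on data alone. In scenario
based optimization an uncertain constraint is enforced at finitely many sampled
values of the uncertainty, and one asks how likely the resulting decision is to
fail at a new value. For convex programs this probability was bounded in
\cite{CC06}. Its exact distribution for fully supported programs was found in
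\cite{CG08}, and programs in which some constraints are discarded were treated in
\cite{Cal10}, \cite{CG11}; see \cite{CGbook} for a textbook account.

These guarantees are due to the fact that a few samples determine the decision,
which is also the principle of compression learning \cite{FW95}. Margellos,
Prandini and Lygeros \cite{MPL14} made this link precise. Their main learning
result, Theorem~3 in \cite{MPL14}, states that if exactly one set of $d$ samples
generates a hypothesis consistent with all $m$ samples, then the error of that
hypothesis exceeds $\epsilon$ with probability exactly
\begin{align}
B_{m,d}(\epsilon)=\sum_{i=0}^{d-1}\binom{m}{i}\epsilon^i(1-\epsilon)^{m-i}.
\label{eq:B}
\end{align}
Their proof follows \cite{CG08}. It derives a family of integral equations, quotes
the uniqueness of their solution, and evaluates two integrals by parts. The
shortest proof that we know of is that of Calafiore \cite[Section~4]{Cal26a}, who
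computes the moments of one minus the error and then quotes Hausdorff's moment
theorem, the moments of the beta distribution and the beta--binomial identity.

The quantity \eqref{eq:B} has, however, an elementary meaning. It is the
probability that fewer than $d$ out of $m$ uniform random numbers lie in
$[0,\epsilon]$, and as such it goes back to tolerance limits \cite{Wilks41}. That
order statistics are an instance of the scenario theory is well known
\cite{ORM25}, \cite{Cal26a}. For finite optimization problems with a fixed basis
size, G\"artner and Welzl \cite{GW01}, using a counting argument related to that
of Clarkson \cite{Cla93}, showed that the distribution of the number of violated
constraints is the same for all problems, including that of selecting the $d$-th
smallest number.

In this paper we deduce the general theorem from the order statistic instance. We
compare the sets of mislabeled samples, from which both the choice of the
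compression set and the error can be recovered. The comparison does not require
the answer to be known in advance and leaves no distribution to be computed. It
proves Theorem~3 of \cite{MPL14} at full strength, and also Theorem~5 of that
paper on discarded samples.

Section~\ref{sec:learning} fixes the set-up and states the learning results, and
Section~\ref{sec:opt} applies them to scenario programs.
Section~\ref{sec:discussion} compares the proof with the earlier ones and
Section~\ref{sec:conclusion} concludes. The proofs are collected in two
appendices.

\section{Learning results} \label{sec:learning}

\subsection{Compression learning}

Let $(\Delta,\mathcal{D},\PP)$ be a probability space and let $T\in\mathcal{D}$ be
a fixed \emph{target concept}. A \emph{hypothesis} is a set $H\in\mathcal{D}$. It
\emph{mislabels} a point $\delta$ if $\one_H(\delta)\neq\one_T(\delta)$, and it is
\emph{consistent} with a collection of points if it mislabels none of them. Its
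\emph{error} is
\[
d_{\PP}(T,H)=\PP\big\{\delta\in\Delta:\ \one_H(\delta)\neq\one_T(\delta)\big\}.
\]

Let $\delta_1,\delta_2,\ldots$ be i.i.d.\ with distribution $\PP$. We write $\Pr$
and $\EE$ for probability and expectation over whole sequences, so that $\Pr$
agrees with $\PP^m$ on events that involve only the multisample
$(\delta_1,\ldots,\delta_m)$. We set $\NN=\{1,2,\ldots\}$ and
$[m]=\{1,\ldots,m\}$.

Fix $d\in\NN$ and a map $G_d:[\Delta\times\{0,1\}]^d\to\mathcal{D}$. For a set
$I\subset\NN$ of $d$ indices let
\[
H_I=G_d\big(\{(\delta_i,\one_T(\delta_i))\}_{i\in I}\big),
\]
where the samples are listed by increasing index; $G_d$ need not be symmetric. As
in \cite{MPL14}, all sets involved are taken to be measurable. In particular,
$\one_{H_I}(\delta)$ is jointly measurable in $\delta$ and the samples. For
$m\geq d$, we denote by $\mathcal{I}_d$ the family of subsets of $[m]$ with $d$
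elements.

An \emph{algorithm} returns a hypothesis for every sufficiently large labeled
multisample. It is \emph{PAC-T} with bound $q(m,\epsilon)$ if, for every
$\epsilon\in(0,1)$, its error on $m$ samples exceeds $\epsilon$ with probability
at most $q(m,\epsilon)$, and $q(m,\epsilon)\to0$ as $m\to\infty$.

\subsection{The exact distribution under unique compression} \label{sec:exact}

\begin{assumption} \label{ass:unique}
For every $m\geq d$, with probability one there is exactly one
$I\in\mathcal{I}_d$ such that $H_I$ is consistent with
$\delta_1,\ldots,\delta_m$.
\end{assumption}

This is the second part of Assumption~2 in \cite{MPL14}. The first part asks that
$H_I$ be consistent with its own $d$ samples. We need this only with probability
one, and in that form it is the case $m=d$ above. We call the unique set $I$ the
\emph{compression set} and denote its hypothesis by $H_m$.

With each set $I$ of $d$ indices we associate the indices of the mislabeled
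samples and the error,
\begin{align}
W_I=\{j\in\NN\setminus I:\ H_I\text{ mislabels }\delta_j\},
\qquad V_I=d_{\PP}(T,H_I). \label{eq:W}
\end{align}
For comparison, let $u_1,u_2,\ldots$ be i.i.d.\ uniform on $[0,1]$ and set
\begin{align}
\tW_I=\{j\in\NN\setminus I:\ u_j<\tV_I\},
\qquad \tV_I=\max_{i\in I}u_i. \label{eq:Wt}
\end{align}
Sets of indices are identified with their indicator sequences.

\begin{proposition} \label{prop:compare}
Under Assumption~\ref{ass:unique}, for every set $I$ of $d$ indices the pairs
$(W_I,V_I)$ and $(\tW_I,\tV_I)$ have the same distribution.
\end{proposition}

In \eqref{eq:Wt} the role of the compression set is played by the indices of the
$d$ smallest numbers, and that of the error by the $d$-th smallest number. This
gives the main theorem.

\begin{thm}[Theorem~3 in \cite{MPL14}] \label{thm:main}
Under Assumption~\ref{ass:unique}, for every $m\geq d$ and $\epsilon\in(0,1)$,
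\begin{align}
\Pr\big\{d_{\PP}(T,H_m)>\epsilon\big\}
=\sum_{i=0}^{d-1}\binom{m}{i}\epsilon^i(1-\epsilon)^{m-i}. \label{eq:main}
\end{align}
In particular, the algorithm that returns $H_m$ is PAC-T with
$q(m,\epsilon)=B_{m,d}(\epsilon)$.
\end{thm}

\subsection{Discarding samples} \label{sec:discard}

We now allow the hypothesis to mislabel $r\geq0$ of the $m$ samples. Let
\[
N_{m,r}(\epsilon)=\#\big\{I\in\mathcal{I}_d:\ |W_I\cap[m]|=r\text{ and }
V_I>\epsilon\big\}
\]
count the index sets whose hypothesis does so and has error above $\epsilon$.

\begin{thm} \label{thm:discard}
Under Assumption~\ref{ass:unique}, for every $r\geq0$, $m\geq d+r$ and
$\epsilon\in(0,1)$,
\begin{align}
\EE\,N_{m,r}(\epsilon)=\binom{r+d-1}{r}B_{m,r+d}(\epsilon). \label{eq:discard}
\end{align}
Consequently, any algorithm that, with probability one, returns a hypothesis $H_I$,
$I\in\mathcal{I}_d$, mislabeling exactly $r$ of the $m$ samples is PAC-T, with
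$q(m,\epsilon)$ equal to the right-hand side of \eqref{eq:discard}.
\end{thm}

Theorem~\ref{thm:discard} contains Theorem~5 of \cite{MPL14}. The assumption made
there is that a unique compression set exists after any $r$ samples are removed,
which is Assumption~\ref{ass:unique} for $m-r$ samples, and the algorithm there
mislabels exactly the removed samples. Equality \eqref{eq:discard} also shows that
the only loss in that bound comes from replacing a probability by an expected
count.

\section{Connection to optimization} \label{sec:opt}

Let $\mathcal{X}\subseteq\mathbb{R}^{n_x}$, $c\in\mathbb{R}^{n_x}$ and
$g:\mathcal{X}\times\Delta\to\mathbb{R}$. For a finite set $J\subset\NN$ consider
the scenario program
\begin{align}
\mathcal{P}[J]:\quad \min_{x\in\mathcal{X}}\ c^Tx
\quad\text{subject to: } g(x,\delta_j)\leq0,\ \forall j\in J.
\end{align}

\begin{assumption} \label{ass:support}
With probability one, $\mathcal{P}[J]$ has a unique minimizer $x_J$ whenever
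$|J|\geq d$. If $|J|>d$, exactly $d$ indices $j\in J$ are \emph{of support},
meaning that $x_{J\setminus\{j\}}\neq x_J$.
\end{assumption}

Taking $T=\Delta$ and $H_I=\{\delta\in\Delta:\ g(x_I,\delta)\leq0\}$, the error of
$H_I$ is the probability that $x_I$ violates the constraint. We then recover the
results of \cite{CG08} and \cite{CG11} for this class of programs.

\begin{cor} \label{cor:opt}
Under Assumption~\ref{ass:support}, for every $m\geq d$ and $\epsilon\in(0,1)$,
\[
\Pr\Big\{\PP\big\{\delta:\ g(x_{[m]},\delta)>0\big\}>\epsilon\Big\}
=B_{m,d}(\epsilon).
\]
Suppose further that $m\geq d+r$ and that a set $R\subset[m]$ of $r$ indices is
chosen, depending on the multisample, so that with probability one
$x_{[m]\setminus R}$ violates every constraint indexed by $R$. Then
\[
\Pr\Big\{\PP\big\{\delta:\ g(x_{[m]\setminus R},\delta)>0\big\}>\epsilon\Big\}
\leq\binom{r+d-1}{r}B_{m,r+d}(\epsilon).
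\]
\end{cor}

\section{Discussion} \label{sec:discussion}

The earlier proofs of Theorem~\ref{thm:main} in \cite{MPL14} and \cite{Cal26a},
like their model \cite{CG08}, have four steps:
\begin{enumerate}
\item[(i)] a symmetry argument gives the moments of an unknown distribution;
\item[(ii)] a distribution on $[0,1]$ is determined by its moments;
\item[(iii)] a beta distribution is proposed and its moments are checked;
\item[(iv)] the tail of a beta distribution is converted into a binomial sum.
\end{enumerate}
Steps (ii)--(iv) are either quoted or, in the case of (iii) and (iv), carried out
by integration. The proof in Appendix~A keeps the symmetry argument, in the form
\eqref{eq:avoid}, which is due to \cite{CG08}. In place of (ii) it uses one line of
inclusion--exclusion and the law of large numbers. Steps (iii) and (iv) disappear,
since the uniform model obeys \eqref{eq:avoid} for the same reason as the learning
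problem, and its tail is binomial by definition. For discarded samples,
\cite{CG11} and \cite{MPL14} need a further integration against a beta density.
This disappears as well, because Proposition~\ref{prop:compare} already gives the
joint distribution of the error and the mislabeled samples.

The ingredients are not new. Recovering a distribution on $[0,1]$ from an
exchangeable binary sequence through its limiting frequency is the classical
probabilistic approach to the theorems of Hausdorff and de~Finetti
\cite[Chapter~VII]{Feller}, \cite{DF04}. The idea that one may pass to the $d$-th
smallest number has its finite precedent in \cite{GW01}, where the common
distribution is computed by solving a triangular system. Our contribution is to
apply the comparison to the pair $(W_I,V_I)$, so that nothing has to be solved.

Order statistics and counting also appear in recent work on compression sets of
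random cardinality. In \cite{PT26} a counting argument proves a bound for
preferent compressions, and order statistics show that it is tight. In
\cite{Cal26b} the worst case over rules of LP-type is expressed through uniform
order statistics, by way of a finite population. These results, like the general
law in \cite{Cal26a}, address different questions and are not implied by ours.

Note finally that Proposition~\ref{prop:compare} concerns one set $I$ at a time,
which is enough for the expectation of any sum over $I$. The joint distributions
may differ. For instance, let $d=2$, let $\PP$ be uniform on $T=\Delta=[0,1]$, and
let $H_I$ be the closed interval spanned by two samples. The three errors $V_I$
with $I\subset[3]$ are then distinct with probability one, whereas two of the
three numbers $\tV_I$ always coincide.

\section{Concluding remarks} \label{sec:conclusion}

We showed that, under unique compression, each hypothesis mislabels samples
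according to the same law as a threshold placed at the largest of $d$ uniform
numbers. The exact distribution of the error and the bound for discarded samples
then reduce to counting the uniform numbers that fall in an interval. The
combinatorial factor in the latter bound is the number of sets of $d$ numbers that
have a prescribed largest element.

\section*{Appendix A: Proofs of Section~\ref{sec:learning}}

The $u_j$ are distinct with probability one. We write $u_{(k)}$ for the $k$-th
smallest of $u_1,\ldots,u_m$. Since $u_{(k)}>\epsilon$ means that fewer than $k$ of
them lie in $[0,\epsilon]$, we have $\Pr\{u_{(k)}>\epsilon\}=B_{m,k}(\epsilon)$.
For fixed $k$ and $\epsilon$ this tends to zero as $m\to\infty$, because each of
its $k$ terms is a polynomial in $m$ times $(1-\epsilon)^m$.

\begin{proof}[\bfseries Proof of Proposition~\ref{prop:compare}]
Let $S\subset\NN\setminus I$ be finite. By Assumption~\ref{ass:unique}, with
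probability one exactly one $d$-element set $J\subseteq I\cup S$ satisfies
$W_J\cap(I\cup S)=\emptyset$. The same holds for $\tW_J$, where $J$ indexes the $d$
smallest of the numbers $u_j$, $j\in I\cup S$. In both cases all $J$ are equally
likely, since the samples are i.i.d. Hence
\begin{align}
\Pr\{W_I\cap S=\emptyset\}=\binom{d+|S|}{d}^{-1}=\Pr\{\tW_I\cap S=\emptyset\}.
\label{eq:avoid}
\end{align}
For disjoint finite sets $A,C\subset\NN\setminus I$, inclusion--exclusion gives
\[
\Pr\{A\subseteq W_I,\ W_I\cap C=\emptyset\}
=\sum_{S\subseteq A}(-1)^{|S|}\Pr\{W_I\cap(C\cup S)=\emptyset\},
\]
and likewise for $\tW_I$. By \eqref{eq:avoid}, $W_I$ and $\tW_I$ thus have the same
finite-dimensional distributions, and so the same distribution.

Given $\{\delta_i\}_{i\in I}$, the indices outside $I$ belong to $W_I$
independently, each with probability $V_I$. Given $\{u_i\}_{i\in I}$, the same is
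true of $\tW_I$ and $\tV_I$. By the strong law of large numbers, with probability
one,
\[
V_I=\lim_{n\to\infty}\frac{|W_I\cap[n]|}{n},\qquad
\tV_I=\lim_{n\to\infty}\frac{|\tW_I\cap[n]|}{n}.
\]
The two pairs are therefore the same measurable function of two equally
distributed sets.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:main}]
With probability one, the compression set is the only $I\in\mathcal{I}_d$ with
$W_I\cap[m]=\emptyset$. Similarly, the only $I\in\mathcal{I}_d$ with
$\tW_I\cap[m]=\emptyset$ indexes the $d$ smallest of $u_1,\ldots,u_m$, and it has
$\tV_I=u_{(d)}$. Applying Proposition~\ref{prop:compare} to each term,
\begin{align*}
\Pr\{d_{\PP}(T,H_m)>\epsilon\}
&=\sum_{I\in\mathcal{I}_d}\Pr\{W_I\cap[m]=\emptyset,\ V_I>\epsilon\}\\
&=\sum_{I\in\mathcal{I}_d}\Pr\{\tW_I\cap[m]=\emptyset,\ \tV_I>\epsilon\}\\
&=\Pr\{u_{(d)}>\epsilon\}=B_{m,d}(\epsilon).\qedhere
\end{align*}
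\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:discard}]
For $I\in\mathcal{I}_d$ we have $|\tW_I\cap[m]|=r$ if and only if
$\tV_I=u_{(r+d)}$. Such a set $I$ consists of the index of $u_{(r+d)}$ and $d-1$ of
the $r+d-1$ indices of smaller numbers, so there are $\binom{r+d-1}{r}$ of them.
By Proposition~\ref{prop:compare},
\[
\EE\,N_{m,r}(\epsilon)
=\sum_{I\in\mathcal{I}_d}\Pr\{|\tW_I\cap[m]|=r,\ \tV_I>\epsilon\}
=\binom{r+d-1}{r}\Pr\{u_{(r+d)}>\epsilon\},
\]
which is \eqref{eq:discard}. If the hypothesis returned by the algorithm has error
above $\epsilon$, then $N_{m,r}(\epsilon)\geq1$, and this event has probability at
most $\EE\,N_{m,r}(\epsilon)$.
\end{proof}

\section*{Appendix B: Proofs of Section~\ref{sec:opt}}

\begin{proof}[\bfseries Proof of Corollary~\ref{cor:opt}]
We work on the event of probability one in Assumption~\ref{ass:support}. Let
$|J|\geq d$. As long as more than $d$ indices remain, one of them is not of support
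for the remaining program and can be deleted without changing the minimizer. We
thus reach a set $I\subseteq J$ with $|I|=d$ and $x_I=x_J$, and $H_I$ is consistent
with the samples indexed by $J$.

Conversely, let $I\subseteq J$ have $d$ elements and let $H_I$ be consistent with
these samples. For $I\subseteq K\subseteq J$ the point $x_I$ is feasible for
$\mathcal{P}[K]$ and optimal for its relaxation $\mathcal{P}[I]$, so $x_K=x_I$.
Hence no index in $J\setminus I$ is of support for $\mathcal{P}[J]$. If $|J|>d$
this forces $I$ to be the set of the $d$ support indices, and if $|J|=d$ then
$I=J$. Therefore Assumption~\ref{ass:unique} holds, and the compression set $I$ of
any $J$ satisfies $x_I=x_J$.

The first claim is now Theorem~\ref{thm:main}. For the second, the compression set
$I$ of $[m]\setminus R$ satisfies $x_I=x_{[m]\setminus R}$ and $W_I\cap[m]=R$, so
Theorem~\ref{thm:discard} applies.
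\end{proof}

\begin{thebibliography}{99}

\bibitem{CC06}
G.~Calafiore and M.~Campi, ``The scenario approach to robust control design,''
\emph{IEEE Transactions on Automatic Control}, vol.~51, no.~5, pp.~742--753, 2006.

\bibitem{CG08}
M.~Campi and S.~Garatti, ``The exact feasibility of randomized solutions of
uncertain convex programs,'' \emph{SIAM Journal on Optimization}, vol.~19, no.~3,
pp.~1211--1230, 2008.

\bibitem{Cal10}
G.~Calafiore, ``Random convex programs,'' \emph{SIAM Journal on Optimization},
vol.~20, no.~6, pp.~3427--3464, 2010.

\bibitem{CG11}
M.~Campi and S.~Garatti, ``A sampling-and-discarding approach to
chance-constrained optimization: feasibility and optimality,'' \emph{Journal of
Optimization Theory and Applications}, vol.~148, no.~2, pp.~257--280, 2011.

\bibitem{CGbook}
M.~Campi and S.~Garatti, \emph{Introduction to the Scenario Approach}. SIAM, 2018.

\bibitem{FW95}
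S.~Floyd and M.~Warmuth, ``Sample compression, learnability, and the
Vapnik--Chervonenkis dimension,'' \emph{Machine Learning}, vol.~21, pp.~269--304,
1995.

\bibitem{MPL14}
K.~Margellos, M.~Prandini, and J.~Lygeros, ``On the connection between compression
learning and scenario based optimization,'' arXiv:1403.0950, 2014.

\bibitem{Cal26a}
G.~Calafiore, ``Exact risk-complexity laws for projective boundaries in scenario
optimization and distribution-free certification,'' arXiv:2609.01355, 2026.

\bibitem{Wilks41}
S.~Wilks, ``Determination of sample sizes for setting tolerance limits,''
\emph{Annals of Mathematical Statistics}, vol.~12, no.~1, pp.~91--96, 1941.

\bibitem{ORM25}
N.~O'Sullivan, L.~Romao, and K.~Margellos, ``Bridging conformal prediction and
scenario optimization,'' arXiv:2503.23561, 2025.

\bibitem{GW01}
B.~G\"artner and E.~Welzl, ``A simple sampling lemma: analysis and applications in
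geometric optimization,'' \emph{Discrete \& Computational Geometry}, vol.~25,
pp.~569--590, 2001.

\bibitem{Cla93}
K.~Clarkson, ``A bound on local minima of arrangements that implies the upper
bound theorem,'' \emph{Discrete \& Computational Geometry}, vol.~10, pp.~427--433,
1993.

\bibitem{Feller}
W.~Feller, \emph{An Introduction to Probability Theory and Its Applications},
vol.~II, 2nd~ed. Wiley, 1971.

\bibitem{DF04}
P.~Diaconis and D.~Freedman, ``The Markov moment problem and de Finetti's theorem:
Part~I,'' \emph{Mathematische Zeitschrift}, vol.~247, pp.~183--199, 2004.

\bibitem{PT26}
D.~Paccagnan and M.~Tirlea, ``Preferent compression bounds are tight,''
arXiv:2609.36030, 2026.

\bibitem{Cal26b}
G.~Calafiore, ``Foundations and limits of risk guarantees for scenario
decisions,'' arXiv:2612.34351, 2026.

\end{thebibliography}

\end{document}
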